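# How Low Rank is Self-Attention? Dimension-Free Bounds for Bounded Queries and Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient Transformers such as the Linformer rest on the premise that the attention matrix is nearly low rank. We bound the rank needed in the worst case when one approximation must serve all bounded values. The setting is unmasked softmax attention whose query and key norms have product at most $\rho$. For any fixed error, every such matrix is close to a product of two row-stochastic matrices of inner dimension $O(e^{1.18\rho})$, whatever the sequence length $n$ and the head dimension. For large $\rho$, some matrices require inner dimension $e^{1.108\rho}$. The standard dimension-free argument gives exponent $2$, and compression that may depend on the values has exponent $1$, so neither is the right answer. The lower bound extends to signed factors whose norms are at most a small power of $n$. When such factors are combined with a sparse correction, $\rho=\log n$ is the exact threshold for a polynomial saving. For centered keys, we also give a linear-time mechanism that attains exponent $5/4$ with small expected error on each query.

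## 1 Introduction

Self-attention [1] mixes $n$ value vectors through an $n\times n$ stochastic matrix $P$, at a cost quadratic in $n$. Wang et al. [2] observed that $P$ has a rapidly decaying spectrum in trained models. Their Linformer compresses the values to $k\ll n$ rows and lets each query mix those rows. In effect, it replaces $P$ by a product $AF$ of inner dimension $k$.

The low-rank theorem in [2] applies a random projection to one value vector at a time, and its proof uses no property of the softmax. It therefore leaves the underlying question open: *how large must $k$ be for $AF$ to approximate the attention matrix itself, on all values at once?*

Some norm bound is necessary, because attention with large logits can approximate the identity. Let $\rho$ bound the product of the query and key norms. The known bounds on $k$ either grow exponentially with the head dimension [3] or are of order at least $e^{2\rho}$. The identity example forces only $e^{\rho}$, and recent work shows that $e^{\rho+o(\rho)}$ is the correct dependence when the summary may depend on the values [4, 5, 6]. It is natural to expect the same for the matrix.

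We show that the exponent for stochastic factors is strictly larger than $1$, and we locate it within $7\%$ (Table 1). Writing $\rho=\gamma\log n$, the results read as follows.

- For $\gamma\le0.847$, every attention matrix has approximate rank $n^{1-\Omega(1)}$, in every dimension.
- For $\gamma\ge0.903$, some attention matrices need nearly full inner dimension, unless the factors have polynomially large norm.
- A sparse correction restores a polynomial saving for every $\gamma<1$. Under the same norm restriction, it can fail for every $\gamma>1$.

We do not determine the exact exponent.

**Table 1:** Compressed size at fixed error. A star marks bounds in which $\rho$ is measured after centering the keys.

| Result | Independent of the values | Size |
|---|---|---|
| Coresets [4, 5]* | no | $\sqrt d\,e^{\rho+o(\rho)}$ |
| Covering the rows [3] | yes | $C_d\,(1+\rho)^{d/2}$ |
| Kernel principal components (Section 2.1)* | yes | $O(e^{2\rho})$ |
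| Theorem 2 (linear time, per query)* | yes | $e^{1.25\rho+o(\rho)}$ |
| **Theorem 1** | yes | $O(e^{1.18\rho})$ |
| **Theorem 3** (factors of small norm) | yes | at least $e^{1.108\rho}$ |

## 2 Backgrounds and Related works

### 2.1 Self-Attention and Its Rank

We absorb the factor $1/\sqrt d$ into the queries. For keys $x_1,\dots,x_n\in\mathbb R^d$ and a query $q$, let
$$p_q(j)=\frac{e^{q\cdot x_j}}{\sum_{j'}e^{q\cdot x_{j'}}}.$$
The attention matrix $P$ has rows $p_{q_1},\dots,p_{q_n}$. It has *radius* $\rho$ if $\max_i|q_i|\cdot\max_j|x_j|\le\rho$, where $|\cdot|$ is the Euclidean norm. After rescaling queries and keys in opposite directions, we assume $|q_i|,|x_j|\le\sqrt\rho$. Logarithms are natural.

Following [3], we measure error by
$$\|M\|=\max_i\sum_j|M_{ij}|.$$
Thus $\|P-\tilde P\|\le\epsilon$ exactly when, for all values $v_1,\dots,v_n$, every output changes by at most $\epsilon\max_j|v_j|$.

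A *factorization of width $k$* is a pair $A\in\mathbb R^{n\times k}$, $F\in\mathbb R^{k\times n}$. Its *gain* is $\|A\|\|F\|$. It is *stochastic* if both factors are row-stochastic, in which case its gain is $1$. Any nonnegative factorization with error below $1$ can be rescaled to have gain at most $2$, by normalizing the rows of $F$.

Let $R(\rho,\epsilon)$ be the least $k$ such that every attention matrix of radius $\rho$, for all $n$ and $d$, has a stochastic factorization of width at most $k$ and error at most $\epsilon$.

Two standard arguments set the baseline. For the lower bound, take $q_i=x_i=\sqrt\rho\,e_i$ with $n\le(1-\epsilon)e^\rho/2$. Then $\|P-I\|<1-\epsilon$, so every $\epsilon$-approximation is invertible. For the upper bound, write $e^{q\cdot x}=\langle\Phi(q),\Phi(x)\rangle$ and keep the top $k$ principal components of the vectors $\Phi(x_j)$. Each row of the kernel matrix then has mean squared error at most $e^{2\rho}/k$. For centered keys the softmax denominator is at least $n$, so signed rank $e^{2\rho}/\epsilon^2$ suffices.

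### 2.2 Related works

**Approximation rank.** Sui, Zhang and Tang [3] prove the bound $C_d(1+\rho/\epsilon^2)^{d/2}$ in our norm and show that the power $d/2$ is sharp for fixed $d$. Their constant $C_d$ is unspecified. Opazo [7] proves exponential lower bounds for nonnegative feature maps fixed in advance. Our lower bound allows both factors to depend on the whole input.

**Coresets.** Liberty, Andoni and Kleiner [4] and Cohen [5] select key-value pairs that approximate attention for all bounded queries. Chen et al. [6] study the streaming problem. These summaries preserve one given set of values.

**Positive random features.** The Performer [8] writes the exponential kernel as a Gaussian integral. Zheng, Wang and Kong [9] recast this as importance sampling from a Gaussian mixture and introduce data-dependent proposals; see also [10]. The estimator in Section 4 has their form. Our contributions there are the proposal and its worst-case analysis.

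**Common information.** Our sampling lemma is the usual soft-covering argument [11, 12, 13]. The link between nonnegative rank and Wyner's common information is surveyed in [14]. One block of our lower-bound instance is a finite version of a Gaussian pair with correlation $r$, whose common information is $\frac12\log\frac{1+r}{1-r}$ [15].

**Stochastic localization.** Decomposing a Gibbs measure through noisy linear observations goes back to Eldan [16]; see also [17]. The process in Appendix A is a time-changed Schrödinger bridge [18]. We bound its information cost from both ends and then stop it adaptively.

**Sparse plus low rank.** This combination was proposed for attention in Scatterbrain [19].

## 3 Self-Attention is Low Rank

**Theorem 1** *(dimension-free low rank).* For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that
$$R(\rho,\epsilon)\le C_\epsilon\,e^{1.18\rho}\qquad\text{for all }\rho>0.$$
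The factor $F$ can be chosen from the keys, $\rho$ and $\epsilon$ alone, and it then serves every query with $|q|\le\sqrt\rho$.

*Proof outline.* Draw a key $x$ from $p_q$ and observe $Y(\tau)=q+\tau x+B(\tau)$, where $B$ is a Brownian motion. The posterior law of the key given $Y(\tau)$ does not depend on $q$. Every row of $P$ is therefore a mixture from one common family of distributions, and we sample the rows of $F$ from that family.

The number of samples is governed by the information that $Y(\tau)$ carries about the pair $(q,x)$. Given $Y(\tau)$, the query and the key are independent. Their inner product must therefore be carried by a low-dimensional subspace determined by $Y(\tau)$, and components in that subspace cost almost no information. Averaged over a suitable range of times, this saving cancels the cost of a large logit. Each query then stops the process at the first time when the cost is low. The full proof is in Appendix A.

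This construction uses a net of queries, so it does not give a fast algorithm. The next section gives one with a slightly larger exponent.

## 4 Model

Assume that $\sum_jx_j=0$. Subtracting the mean key does not change $P$, and in this section $\rho$ is measured after the subtraction.

Draw $k$ independent *landmarks*
$$y_l=\tfrac32\,x_{j_l}+g_l,\qquad j_l\text{ uniform in }\{1,\dots,n\},\quad g_l\sim N(0,I).$$
Define
$$F_{lj}=\operatorname{softmax}_j\!\big(y_l\cdot x_j-\tfrac12|x_j|^2\big),\qquad
b_l=\log\frac{\sum_je^{\,y_l\cdot x_j-\frac12|x_j|^2}}{\sum_je^{\,\frac32y_l\cdot x_j-\frac98|x_j|^2}}.$$
For a value matrix $V$, the output at query $q$ is
$$\underbrace{\operatorname{softmax}_l\big(q\cdot y_l+b_l\big)}_{A_q:\ 1\times k}\cdot\underbrace{FV}_{k\times d}.$$
All $n$ outputs take $O(nkd)$ operations. If the construction is carried out in the span of the keys, the landmarks are linear combinations of keys. The result is then a Linformer head with key-dependent projections and one bias per projected key.

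**Theorem 2** *(linear self-attention).* Suppose that $\sum_jx_j=0$, that $|x_j|\le\sqrt\rho$, and that $\epsilon\in(0,1)$. If
$$k\ge256\,\epsilon^{-3}\exp\!\Big(\tfrac54\rho+\sqrt{2\rho\log(16/\epsilon)}\Big),$$
then $\mathbb E\|A_qF-p_q\|_1\le\epsilon$ for each fixed $q$ with $|q|\le\sqrt\rho$.

*Proof outline.* A change of measure bounds the logarithm of the importance weight, up to lower-order terms, by
$$q\cdot x+\tfrac12\big|x-\tfrac12q\big|^2+\tfrac12\big|q-\tfrac12x\big|^2=\tfrac58\big(|q|^2+|x|^2\big).\tag{1}$$
The stretch $3/2$ is what makes the logit cancel. The full proof is in Appendix B.

**All queries at once.** Run $O(\log(n/\delta))$ independent copies. By the Markov and Hoeffding inequalities, with probability $1-\delta$ every row has error at most $4\epsilon$ in more than half of the copies. For each query, return the output that is the center of the smallest ball containing more than half of the outputs. Its error is at most $12\epsilon\max_j|v_j|$, simultaneously for all $V$.

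## 5 Limits of Low-Rank Attention

### 5.1 The Exponent Exceeds One

Let $\kappa_0=\frac12+\frac32\log\frac32=1.1081\ldots$, so that $1/\kappa_0<0.903$.

**Theorem 3** *(lower bound).* Let $\gamma>1/\kappa_0$ and $\delta\in(0,1)$. There is $c>0$ such that, for all large $\rho$, some attention matrix of radius $\rho$, with $n\ge e^{\rho/\gamma}$, $d=O(\rho^2)$ and $q_i=x_i$, has the following property. Every factorization of width at most $n^{1-\delta}$ and gain at most $n^c$ satisfies
$$\|P-AF\|\ge1-\delta.$$
In particular, for each $\epsilon\in(0,1)$ we have $R(\rho,\epsilon)\ge e^{1.108\rho}$ for all large $\rho$.

*Proof outline.* For random tokens on a sphere of dimension proportional to $\rho$, attention concentrates on pairs at one angle. A rank-one term cannot cover many more such pairs than a single row contains without putting almost all its mass elsewhere. Moreover, the softmax denominator is exponentially larger than the number of tokens. We can therefore add exponentially many nearly orthogonal copies of the sphere without diverting attention, and the required widths add up. The full proof is in Appendix C.

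### 5.2 Effect of a Sparse Correction

**Theorem 4** *(exact threshold).* Let $\epsilon,\delta\in(0,1)$.

(a) Fix $\gamma\in(0,1)$. For every attention matrix of radius $\gamma\log n$, there are a nonnegative factorization of gain at most $4$ and width at most $n^{(1+\gamma)/2+o(1)}$, and a real matrix $S$ with at most $n^{(1+\gamma)/2}$ nonzeros per row, such that $\|P-AF-S\|\le\epsilon$.

(b) Fix $\gamma>1$. There are $c>0$ and arbitrarily large attention matrices of radius $\gamma\log n$ for which $\|P-AF-S\|\ge1-\delta$ whenever the width is at most $n^{1-\delta}$, the gain is at most $n^c$, and $S$ has at most $n^{1-\delta}$ nonzeros per row.

*Proof outline.* Part (a) uses unstretched landmarks for the small entries and stores the large entries in $S$. Part (b) uses a single sphere. The full proof is in Appendix D.

## 6 Conclusion

For bounded queries and keys, self-attention has a stochastic low-rank approximation whose width depends on neither the sequence length nor the head dimension. At fixed error and large $\rho$, the worst-case width lies between $e^{1.108\rho}$ and $O(e^{1.18\rho})$. Closing this gap remains open. For signed factors of unrestricted gain, our results place the exponent only between $1$ and $1.18$.

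## Broader Impact

These are worst-case mathematical results, and we report no experiments. The radii measured in two current language models exceed $24$ [5], so the upper bounds do not certify useful compression for those models.

## A Proof of Theorem 1

We begin with three lemmas. The first, at the single time $\tau=1$, is the identity of [9].

**Lemma 1.** Let $\Pr(J=j)\propto\omega_je^{q\cdot x_j}$ with $\omega_j>0$. Let $Y(\tau)=q+\tau x_J+B(\tau)$, where $B$ is an independent standard Brownian motion. For $0<\tau_1<\dots<\tau_l$,
$$\Pr\big(J=j\mid Y(\tau_1),\dots,Y(\tau_l)\big)\propto\omega_j\exp\!\big(Y(\tau_l)\cdot x_j-\tfrac12\tau_l|x_j|^2\big).$$

*Proof.* As a function of $j$, the joint density of the increments is proportional to $\exp\big((Y(\tau_l)-q)\cdot x_j-\frac12\tau_l|x_j|^2\big)$. Multiplying by the prior cancels $q$. ∎

**Lemma 2.** Let $(J,Y)$ have joint density $\psi(y)F(y)_j$, where each $F(y)$ is a probability vector, and let $p>0$ be the law of $J$. Draw $y_1,\dots,y_k$ independently from a positive density $\pi$, and put
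$$\hat p=\frac1k\sum_l\frac{\psi(y_l)}{\pi(y_l)}F(y_l),\qquad L(j,y)=\frac{\psi(y)F(y)_j}{p_j\,\pi(y)}.$$
For every index set $\mathcal J$ and every $T>0$,
$$\mathbb E\sum_{j\in\mathcal J}|\hat p_j-p_j|\le\sqrt{T/k}+2\Pr\big(J\in\mathcal J,\ L(J,Y)>T\big).$$
Normalizing the coefficients of the $F(y_l)$ to sum to one at most doubles $\|\hat p-p\|_1$.

*Proof.* The ratio $\hat p_j/p_j$ is an average of $k$ independent copies of $L(j,y_1)$, which has mean $1$. The part $L\mathbf 1_{L\le T}$ has second moment at most $T$, so its average has mean absolute deviation at most $\sqrt{T/k}$. The other part is nonnegative with mean $\Pr(L>T\mid J=j)$, so it contributes at most twice that. Multiply by $p_j$ and sum over $\mathcal J$.

Normalization moves $\hat p$ by $\big|\|\hat p\|_1-1\big|\le\|\hat p-p\|_1$. If all coefficients vanish, use equal ones; the error is then at most $2=2\|\hat p-p\|_1$. ∎

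**Lemma 3.** Let $\rho\ge1$. The ball $|q|\le\sqrt\rho$ contains a set of at most $2\exp(512\rho^3/\epsilon^2)$ points such that every $q$ in the ball has $\|p_q-p_{q'}\|_1\le\epsilon$ for some $q'$ in the set.

*Proof.* We use the Gaussian argument for the dual Sudakov inequality [20]. Consider the seminorm $\mathcal N(u)=\big(\frac1n\sum_j|u\cdot x_j|^{2\rho}\big)^{1/(2\rho)}$. In the ball, $p_q(j)\le e^{2\rho}/n$, so $\sum_jp_q(j)|u\cdot x_j|\le e\,\mathcal N(u)$. Differentiating along a segment gives $\|p_q-p_{q'}\|_1\le2e\,\mathcal N(q-q')$.

Let $g\sim N(0,s^2I)$ with $s=\epsilon/(32\rho)$. Then $\mathbb E\mathcal N(g)\le\sqrt2\,s\rho\le\epsilon/(8e)$. The symmetric set $\{\mathcal N\le\epsilon/(4e)\}$ therefore has probability at least $1/2$. Its translate by any point of the ball has probability at least $\frac12e^{-\rho/(2s^2)}$. Points at pairwise $\mathcal N$-distance greater than $\epsilon/(2e)$ give disjoint translates, so a maximal set of such points has the required size. ∎

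Since $R$ is nondecreasing in $\rho$, we may assume that $\rho$ is large in terms of $\epsilon$. We may also assume that $|x_j|^2=\rho$ for all $j$, by adding a coordinate in which the queries are zero.

### Step 1: Times and weights

For times $0<\tau_1<\dots<\tau_M$, write $\sigma_l=1/\tau_l$ and $\tau_0=\sigma_{M+1}=0$. Given probability weights $w_1,\dots,w_M$, define
$$a_i=(\tau_{i+1}-\tau_i)\sum_{l>i}w_l\quad(0\le i\le M-1),\qquad
a'_i=(\sigma_{i-1}-\sigma_i)\sum_{l<i}w_l\quad(2\le i\le M+1).$$
We claim that the times and weights can be chosen so that
$$\sum_ia_i\le1.179,\qquad\sum_ia'_i\le1.179,\qquad\sum_{i=2}^{M-1}\sqrt{a_ia'_i}\ge1.\tag{2}$$

Let $\xi$ have density $\frac\lambda2e^{-\lambda|v|}$ with $\lambda=2.57$. Then $\mathbb E\cosh\xi=\lambda^2/(\lambda^2-1)<1.179$, and
$$\int_{\mathbb R}\sqrt{\Pr(\xi>v)\Pr(\xi<v)}\,dv=\frac2\lambda\int_0^{1/2}\sqrt{\frac{1-z}z}\,dz=\frac{1+\pi/2}\lambda>1.$$
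Round $\xi$ toward zero to the grid $s\mathbb Z\cap[-1/s,1/s]$. Let the $\log\tau_l$ be the grid points and the $w_l$ their probabilities.

The first two sums in (2) equal $\sum_lw_l\tau_l$ and $\sum_lw_l\sigma_l$. By symmetry, both are at most $\mathbb E\cosh\xi$. Also $(\tau_{i+1}-\tau_i)(\sigma_{i-1}-\sigma_i)=(e^s-1)^2$. By Fatou's lemma, the lower limit of the third sum as $s\to0$ is at least the integral above. Fix $s$ small enough that (2) holds. The times and weights are now absolute constants.

### Step 2: The cost of a time

Let $\nu$ be a finitely supported distribution on the query ball. Draw $q\sim\nu$ and $J\sim p_q$, and put
$$x=x_J,\qquad Y_l=q+\tau_lx+B(\tau_l).$$
By Lemma 1, $J$ is independent of $(q,Y_1,\dots,Y_{l-1})$ given $Y_l$.

The construction is symmetric in $q$ and $x$. Indeed,
$$\sigma_lY_l=x+\sigma_lq+\tilde B(\sigma_l),$$
where $\tilde B(\sigma)=\sigma B(1/\sigma)$ is again a Brownian motion. Given $J$, the law of $q$ is proportional to a fixed weight times $e^{q\cdot x}$. So Lemma 1 also shows that $q$ is independent of $(J,Y_{l+1},\dots,Y_M)$ given $Y_l$.

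We write $f$ for densities and mass functions of this joint law, and $\pi_l$ for the density of $Y_l$. Conditional independence gives
$$L_l:=\frac{f(Y_l\mid q,J)}{\pi_l(Y_l)}
=\frac{p_q(J)}{f(J)}\cdot\underbrace{\frac{f(J\mid Y_l)}{f(J\mid q)}}_{U_l}\cdot\underbrace{\frac{f(q\mid Y_l)}{f(q\mid J)}}_{U'_l}.\tag{3}$$

Let $h$ be a large integer, to be chosen later. The symbol $\mathrm{Err}$ denotes a nonnegative random variable with mean at most $C_h\sqrt\rho$, where $C_h$ depends only on $h$. We repeatedly use the following fact. If $Z$ has density $f$ and $g$ is any probability density, then $\mathbb E[g(Z)/f(Z)]\le1$, and hence
$$\log\frac{g(Z)}{f(Z)}\le\mathrm{Err}.\tag{4}$$

### Step 3: The first factor

Let $m$ minimize $\frac12|m|^2+\log\sum_je^{-m\cdot x_j}$, and put $\mu=p_{-m}$. Stationarity gives $m=\sum_j\mu_jx_j$. By Jensen's inequality,
$$\frac{p_q(j)}{\mu_j}=\frac{e^{(q+m)\cdot x_j}}{\sum_{j'}\mu_{j'}e^{(q+m)\cdot x_{j'}}}\le e^{(q+m)\cdot(x_j-m)}.$$
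Let $\Pi$ be the projector onto the span of $m$, and put $\bar q=(I-\Pi)q$ and $\bar x=(I-\Pi)x$. Then
$$(\Pi q+m)\cdot(\Pi x-m)\le\tfrac14|\Pi q+\Pi x|^2\le\tfrac12\big(|\Pi q|^2+|\Pi x|^2\big).$$
Applying (4) to $\mu_J/f(J)$ gives
$$\log\frac{p_q(J)}{f(J)}\le\bar q\cdot\bar x+\tfrac12\big(|\Pi q|^2+|\Pi x|^2\big)+\mathrm{Err}.\tag{5}$$

### Step 4: The other two factors

For $1\le i\le M$, let $\Gamma_i$ project onto the eigenvectors of $\mathbb E[\bar x\bar x^\top\mid Y_i]$ with eigenvalue greater than $\rho/h$. This projector is a function of $Y_i$, has rank at most $h$, and is orthogonal to $\Pi$. Put $\Gamma_0=\Gamma_{M+1}=0$.

For $1\le i\le M$, let $e_i=|\bar q\cdot(I-\Gamma_i)\bar x|$. Since $q$ and $x$ are independent given $Y_i$, we have $\mathbb Ee_i^2\le\rho^2/h$. Therefore
$$|\Gamma_i\bar q|\,|\Gamma_i\bar x|\ge|\bar q\cdot\bar x|-e_i,\qquad\mathbb Ee_i\le\rho/\sqrt h.\tag{6}$$

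By Step 2 and Bayes' rule,
$$U_l=\frac{f(Y_1,\dots,Y_l\mid q,J)}{f(Y_1,\dots,Y_l\mid q)}.$$
Write $\Delta_i=\tau_{i+1}-\tau_i$ and $\Pi_i=\Pi+\Gamma_i$. Consider the reference chain that starts at $Y_0=q$ and whose increment from $Y_i$ has law $N(0,\Delta_i(I+\rho\Pi_i))$. By (4), replacing the denominator of $U_l$ by the density of this chain costs at most $\mathrm{Err}$ in the logarithm.

The true increment is $\sqrt{\Delta_i}\,Z_i$, where $Z_i=\sqrt{\Delta_i}\,x+G_i$ and $G_i$ is a standard Gaussian independent of $(q,J,Y_1,\dots,Y_i)$. The log-ratio of its true density to its reference density is
$$-\tfrac12|G_i|^2+\tfrac12|(I-\Pi_i)Z_i|^2+\frac{|\Pi_iZ_i|^2}{2(1+\rho)}+\frac{\operatorname{rank}\Pi_i}2\log(1+\rho).$$
The first two terms sum to at most $\frac12\Delta_i|(I-\Pi_i)x|^2+\sqrt{\Delta_i}\,G_i\cdot(I-\Pi_i)x$. The Gaussian term here has variance at most $\Delta_i\rho$, and $\mathbb E|\Pi_iZ_i|^2\le\Delta_i\rho+h+1$. Summing over the steps gives
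$$\log U_l\le\frac12\sum_{i=0}^{l-1}(\tau_{i+1}-\tau_i)\big(|\bar x|^2-|\Gamma_i\bar x|^2\big)+\mathrm{Err}.$$
Apply the same argument, with the same projectors, to the chain $x,\sigma_MY_M,\dots,\sigma_lY_l$. This gives
$$\log U'_l\le\frac12\sum_{i=l+1}^{M+1}(\sigma_{i-1}-\sigma_i)\big(|\bar q|^2-|\Gamma_i\bar q|^2\big)+\mathrm{Err}.$$

Average these bounds with the weights $w_l$. By (2) and the AM–GM inequality,
$$\sum_lw_l\log(U_lU'_l)\le\frac{1.179}2\big(|\bar q|^2+|\bar x|^2\big)-\sum_{i=2}^{M-1}\sqrt{a_ia'_i}\,|\Gamma_i\bar q|\,|\Gamma_i\bar x|+\mathrm{Err}.$$
By (2) and (6), the subtracted sum is at least $|\bar q\cdot\bar x|-\sum_i\sqrt{a_ia'_i}\,e_i$. It therefore cancels the term $\bar q\cdot\bar x$ in (5). Since $\sum_i\sqrt{a_ia_i'}\le1.179$, equation (3) yields
$$\sum_lw_l\log L_l\le1.179\rho+\mathcal R,\qquad\mathcal R\ge0,\quad\mathbb E\mathcal R\le\frac{2\rho}{\sqrt h}+C_h\sqrt\rho.\tag{7}$$

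### Step 5: Stopping

Let $\varphi_\tau$ be the density of $N(0,\tau I)$, and define
$$c_l=\frac{\tau_l\rho}2+\log\frac{\varphi_{\tau_l}(Y_l-q)}{\pi_l(Y_l)}.$$
This is a function of $(q,Y_l)$ alone. Because $|x|^2=\rho$, we have $\log L_l=c_l+x\cdot B(\tau_l)$.

Put $\eta=\epsilon/24$ and $\delta=1/4000$. Choose $h$ large and then $\rho$ large, both in terms of $\epsilon$ only. Markov's inequality gives
$$\mathcal R+\sum_l|x\cdot B(\tau_l)|\le\delta\rho\tag{8}$$
with probability at least $1-\eta$.

Let $\ell$ be the first index with $c_\ell\le(1.179+\delta)\rho$, and let $\ell=M$ if there is none. On the event (8), such an index exists by (7), and
$$\log L_\ell\le(1.179+2\delta)\rho=1.1795\rho.$$

The event $\{\ell=l\}$ depends only on $(q,Y_1,\dots,Y_l)$. By Lemma 1, the law of $J$ given $(q,\ell,Y_\ell)$ is therefore a probability vector $F(\ell,Y_\ell)$ that does not depend on $q$.

For each fixed $q$, apply Lemma 2 to the variable $(\ell,Y_\ell)$, with the common proposal $\pi(l,y)=\pi_l(y)/M$. Given $(q,J)$, the density of this variable at $(l,y)$ is at most the density of $Y_l$ at $y$. So the ratio in Lemma 2 is at most $ML_\ell$. Take
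$$T=Me^{1.1795\rho},\qquad k_0=\lceil T/\eta^2\rceil.$$
After normalization, the expected error over $q\sim\nu$ and the samples is at most $2(\eta+2\eta)=\epsilon/4$. Hence some set of $k_0$ probability vectors has a convex hull within $\epsilon/2$ of $p_q$ for a set of queries of $\nu$-measure at least $1/2$.

### Step 6: All queries

Take the net from Lemma 3 at accuracy $\epsilon/2$. Apply Step 5 repeatedly, with $\nu$ uniform on the net points not yet served. After $O(\rho^3/\epsilon^2)$ rounds none remain. Let the rows of $F$ be all the vectors collected. For every $q$ in the ball, $p_q$ is within $\epsilon$ of a convex combination of these rows, and the coefficients form the corresponding row of $A$. The width is $O_\epsilon(\rho^3e^{1.1795\rho})=O_\epsilon(e^{1.18\rho})$. ∎

## B Proof of Theorem 2

Let $\varphi$ be the standard Gaussian density. Fix $q$, draw $J\sim p_q$, and put $x=x_J$ and $Y=q+x+G$ with $G\sim N(0,I)$. Write $f(j,y)=p_q(j)\varphi(y-q-x_j)$ for the joint density and $\psi$ for the density of $Y$.

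For a stretch $t$, define
$$\pi(y)=\frac1n\sum_j\varphi(y-tx_j),\qquad g(j,y)=\varphi(y-tq)\,\frac{\varphi(y-tx_j)}{n\,\pi(y)}.$$
Then $g$ is a probability density, so $Z=g(J,Y)/f(J,Y)$ has mean $1$. The ratio in Lemma 2 is
$$L=\frac{\varphi(G)}{\pi(Y)}=Z\cdot n\,p_q(J)\cdot\frac{\varphi(G)^2}{\varphi(Y-tq)\,\varphi(Y-tx)}.$$
Expanding the Gaussian densities gives
$$\log L=\log Z+\log\big(np_q(J)\big)+(2-t)\,G\cdot(q+x)+\tfrac12|x-(t-1)q|^2+\tfrac12|q-(t-1)x|^2.\tag{9}$$
This identity does not require centered keys.

Now take $t=3/2$. Centering and Jensen's inequality give $np_q(J)\le e^{q\cdot x}$. By (1),
$$\log L\le\tfrac54\rho+\log Z+\tfrac12G\cdot(q+x).$$
Given $J$, the last term is a centered Gaussian with variance at most $\rho$. Put $u=\log(16/\epsilon)$ and $T=\exp(\frac54\rho+\sqrt{2\rho u}+u)$. Then $\Pr(L>T)\le2e^{-u}=\epsilon/8$. The hypothesis says that $k\ge16T/\epsilon^2$. By Lemma 2, the normalized estimator has expected error at most $2(\epsilon/4+\epsilon/4)=\epsilon$.

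It remains to identify this estimator with the model. By Lemma 1, the posterior at $y_l$ is row $l$ of $F$. Moreover,
$$\psi(y)\propto\varphi(y)\,e^{q\cdot y}\sum_je^{\,y\cdot x_j-\frac12|x_j|^2},\qquad
\pi(y)\propto\varphi(y)\sum_je^{\,\frac32y\cdot x_j-\frac98|x_j|^2},$$
with constants independent of $y$. Hence $\psi(y_l)/\pi(y_l)\propto e^{q\cdot y_l+b_l}$, and the normalized weights are $A_q$. ∎

## C Proof of Theorem 3

Fix $r\in(0,1)$. Let $\mathcal I(t)=-\frac12\log(1-t^2)$, with $\mathcal I(1)=\infty$, and define
$$\beta=\frac r{1-r^2},\qquad H=\frac12\log\frac{1+r}{1-r},\qquad\alpha=H-\mathcal I(r)=\log(1+r),\qquad\Lambda=\beta r-\mathcal I(r).$$
The function $\beta t-\mathcal I(t)$ has its unique maximum $\Lambda>0$ at $t=r$. Since $(1+r)\log(1+r)>r$, we also have
$$H+\Lambda=\beta r+\alpha>\beta.\tag{10}$$

We prove a statement that also covers Theorem 4(b).

**Proposition 1.** Fix $\theta\in[0,\Lambda)$ and $\zeta>0$. There is $c>0$ such that, for all large integers $D$, there is an attention matrix with $q_i=x_i$, radius $\beta D$, dimension $O(D^2)$ and $n=e^{(\theta+H+o(1))D}$ for which
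$$\|P-AF-S\|\ge1-o(1)$$
whenever the width is at most $ne^{-\zeta D}$, the gain is at most $e^{cD}$, and $S$ has at most $e^{(\alpha-\zeta)D}$ nonzeros per row.

### Step 1: Points on a sphere

Let $N=\lceil e^{HD}\rceil$. There are unit vectors $z_1,\dots,z_N\in\mathbb R^D$ such that, for each fixed $t\in[0,1]$ and uniformly over unit vectors $u$,
$$\#\{j:u\cdot z_j\ge t\}\le e^{((H-\mathcal I(t))_++o(1))D},\qquad
\#\{j:u\cdot z_j\ge r\}\ge e^{(\alpha-o(1))D}.\tag{11}$$

To see this, sample the points independently and uniformly. A cap of fixed height $t\in[0,1)$ has measure $e^{-(\mathcal I(t)+o(1))D}$. A binomial variable with mean $\mu$ exceeds $6\mu+D^2$ with probability at most $2^{-D^2}$, and falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Take a union bound over a $1/D$-net of at most $(3D)^D$ directions and over heights in $D^{-1}\mathbb Z\cap[-1,1]$. The lower tail is needed only at heights within $2/D$ of $r$, where $\mu$ is exponentially large. Passing to an arbitrary direction and height changes the height by at most $2/D$. This proves (11).

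### Step 2: The instance

Take $\lceil e^{\theta D}\rceil$ unit vectors $u_b$ whose pairwise inner products are at most $(\Lambda-\theta)/(2\beta)$ in absolute value. By Hoeffding's inequality, normalized random sign vectors in dimension $O(D)$ have this property with positive probability. The tokens are
$$\sqrt{\beta D}\;u_b\otimes z_j,$$
used as both queries and keys. Tokens with the same $b$ form a *block*.

Fix a small $\eta\in(0,r/6)$. Call an ordered pair of tokens an *edge* if they lie in one block and their sphere points satisfy $|z\cdot z'-r|\le\eta$. Let $\mathcal E$ be the set of edges.

By (11), every softmax denominator is at least $e^{(H+\Lambda-o(1))D}$. The non-edges contribute exponentially less:

- Other blocks contribute at most $ne^{(\Lambda-\theta)D/2}$, whose exponent is below $H+\Lambda$.
- Points of the same block with negative inner product contribute at most $N$.
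- For the remaining non-edges, split the inner products into short intervals and apply (11). The exponent of their contribution is at most the supremum of $\max\{\beta t,\ H+\beta t-\mathcal I(t)\}$ over $t\in[0,1]$ with $|t-r|\ge\eta$. This is below $H+\Lambda$, by (10) and uniqueness of the maximum.

Consequently,
$$\sum_{(i,j)\in\mathcal E}P_{ij}=(1-o(1))n,\qquad\max_{(i,j)\in\mathcal E}P_{ij}\le e^{-(\alpha-\beta\eta-o(1))D}.\tag{12}$$

### Step 3: Large rectangles contain few edges

If $a,b\in[0,1]$ and $ab\ge r-5\eta$, then
$$(H-\mathcal I(a))_++(H-\mathcal I(b))_+\le\alpha_\eta:=\max\{2H+\log(1-r+5\eta),\ H-\mathcal I(r-5\eta)\}.\tag{13}$$
When both terms are positive, this follows from $(1-a^2)(1-b^2)\le(1-ab)^2$. Otherwise it follows from $a,b\ge r-5\eta$. Note that $\alpha_\eta\to\alpha$ as $\eta\to0$.

Let $X,X'$ be nonempty sets of tokens, and let $\phi$ be the fraction of $X\times X'$ that consists of edges. Put $m=\lceil4/(r\eta)\rceil$, and draw $m$ independent uniform tokens from each set. By two applications of Jensen's inequality, all $m^2$ pairs are edges with probability at least $\phi^{m^2}$.

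On this event, all sampled tokens lie in one block. The averages $\bar z,\bar z'$ of their sphere points satisfy $|\bar z||\bar z'|\ge r-\eta$, and in particular $|\bar z|\ge r/2$. Some sampled point $z$ from $X$ has $z\cdot\bar z/|\bar z|\ge|\bar z|$. Put $v=\bar z-z/m$, which depends only on the other samples. Then
$$\left|\frac v{|v|}-\frac{\bar z}{|\bar z|}\right|\le\frac2{m|\bar z|}\le\eta,$$
so $z\cdot v/|v|\ge|\bar z|-\eta$. The same holds on the side of $X'$. Round $|\bar z|-\eta$ and $|\bar z'|-\eta$ down to multiples $a$ and $b$ of $\eta$. Then $ab\ge r-5\eta$.

There are $O_{r,\eta}(1)$ choices for $a$, $b$ and the two distinguished sample positions. Fix one choice and condition on the other samples. Each distinguished token must then lie in a prescribed block and in a prescribed cap, of height $a$ or $b$. By (11) and (13),
$$\phi^{m^2}\le\frac{e^{(\alpha_\eta+o(1))D}}{|X||X'|}.$$
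Put $W=e^{(\alpha_\eta+\eta)D}$ and $c=\eta/(3m^2)$. For large $D$,
$$|X||X'|>W\quad\Longrightarrow\quad\phi\le e^{-2cD}.\tag{14}$$

### Step 4: Factorizations

Choose $\eta$ so small that $\alpha_\eta-\alpha+\eta+\beta\eta<\zeta$. For each $l\le k$, consider the level rectangles
$$\{i:|A_{il}|>u\}\times\{j:|F_{lj}|>v\},\qquad u,v>0.$$
Let $\Omega_l$ be the union of those with at most $W$ entries. Sort the rows by decreasing $|A_{il}|$ and the columns by decreasing $|F_{lj}|$. Every position $(i,j)$ in $\Omega_l$ then has $ij\le W$, so $|\Omega_l|\le W(1+\log n)$.

Only level rectangles with more than $W$ entries meet the complement of $\Omega_l$. Integrating (14) over $u$ and $v$ gives
$$\sum_{(i,j)\in\mathcal E\setminus\Omega_l}|A_{il}||F_{lj}|\le e^{-2cD}\sum_i|A_{il}|\sum_j|F_{lj}|.$$
Let $\Omega$ be the union of all the $\Omega_l$ and the support of $S$. Summing over $l$,
$$\sum_{(i,j)\in\mathcal E\setminus\Omega}|(AF+S)_{ij}|\le e^{-2cD}\,n\,\|A\|\|F\|=o(n).$$
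On the other hand, (12) and the choice of $\eta$ give
$$\sum_{(i,j)\in\mathcal E\cap\Omega}P_{ij}\le\Big(ne^{-\zeta D}W(1+\log n)+ne^{(\alpha-\zeta)D}\Big)e^{-(\alpha-\beta\eta-o(1))D}=o(n).$$
So $P$ has mass $(1-o(1))n$ on $\mathcal E\setminus\Omega$, where $AF+S$ has absolute mass $o(n)$. The average row error is at least $1-o(1)$. This proves Proposition 1.

### Step 5: Parameters

Take $r=1/2$. Then $\beta=2/3$ and $(H+\Lambda)/\beta=\kappa_0$. Choose $\theta\in[0,\Lambda)$ with $(\theta+H)/\beta>1/\gamma$, and choose $\zeta<\delta(\theta+H)$. Apply Proposition 1 with $D=\lfloor\rho/\beta\rfloor$ and $S=0$.

For large $\rho$ we have $n\ge e^{\rho/\gamma}$ and $n^{1-\delta}\le ne^{-\zeta D}$. The permitted gain $e^{cD}$ is at least a fixed positive power of $n$. This proves the first assertion of Theorem 3. For the second, choose $\gamma$ and $\delta<1-\epsilon$ with $(1-\delta)/\gamma>1.108$, and recall that stochastic factorizations have gain $1$. ∎

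## D Proof of Theorem 4

**(a)** Put $\rho=\gamma\log n$ and $s=n^{(1+\gamma)/2}$. For a query $q$, let $\mathcal J_q=\{j:p_q(j)\le1/s\}$. Its complement has fewer than $s$ elements.

Use (9) with $t=1$. When $J\in\mathcal J_q$,
$$\log L\le\log(n/s)+\rho+\log Z+G\cdot(q+x),$$
and the last term has conditional variance at most $4\rho$. Put
$$u=\log(32/\epsilon),\qquad T=(n/s)\exp\!\big(\rho+\sqrt{8\rho u}+u\big),\qquad k_0=\lceil64T/\epsilon^2\rceil.$$
Then $\Pr(J\in\mathcal J_q,\ L>T)\le2e^{-u}$. By Lemma 2, the unnormalized estimator from $k_0$ landmarks has expected error at most $\epsilon/4$ on $\mathcal J_q$. Its coefficients have expected sum $1$. With probability at least $1/2$, therefore, its error on $\mathcal J_q$ is at most $\epsilon$ and its coefficient sum is at most $4$.

Draw $\lfloor\log_2n\rfloor+1$ independent batches of landmarks. With positive probability, every query has a successful batch. Let $F$ contain all the sampled posteriors, and let each row of $A$ use one batch that succeeds for its query. The gain is at most $4$ and the width is $n^{(1+\gamma)/2+o(1)}$. Finally, set $S_{ij}=P_{ij}-(AF)_{ij}$ when $P_{ij}>1/s$, and $S_{ij}=0$ otherwise.

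**(b)** Use Proposition 1 with $\theta=0$. As $r\to0$, both $H/\beta$ and $\alpha/H$ tend to $1$. Choose $r$ with $H/\beta>1/\gamma$ and $\alpha/H>1-\delta/2$, and take $\zeta<\delta H/2$. For large $D$ we have $\beta D\le\gamma\log n$, and $n^{1-\delta}$ is at most both $ne^{-\zeta D}$ and $e^{(\alpha-\zeta)D}$. The permitted gain is again at least a fixed positive power of $n$, and the claim follows. ∎
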